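\documentclass[reqno]{amsart}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\lin{\partial_{\rm lin}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Nonconvex Multiplier Rules]{On the multiplier rules with nonconvex subdifferentials: a negative answer to Treiman's question}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that Halkin's multiplier rule for differentiable data and Mordukhovich's multiplier rule for Lipschitzian data have no common refinement. No subdifferential which is contained in the limiting one, and which reduces to the Fr\'echet-differential on differentiable functions, satisfies John's theorem for equality constraints. In particular the multiplier rule fails for the linear generalized gradient, which answers a question raised by Treiman in 1995.
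\end{abstract}
\maketitle
M.S.C. 2020: 90C30, 49J52, 49K99.

\section{Introduction}
We study first-order necessary conditions of optimality for finite-dimensional problems in which some equality constraints are differentiable and the others are Lipschitzian.
\vskip1mm
Given a continuously differentiable function $\phi : \R^n \rightarrow \R$ and continuous functions $h_1,\dots,h_q : \R^n \rightarrow \R$, the problem is
\[
({\mathcal E})
\left\{
\begin{array}{rl}
{\rm Maximize} & \phi(x)\\
{\rm when}& x \in \R^n\\
{\rm and} \;\; {\rm when} & \forall j \in \{1,\dots,q \}, \; h_j(x) = 0.
\end{array}
\right.
\]
Blot \cite{Bl} points out that the classical multiplier rule has been extended in two directions, neither of which contains the other. In the first one, due to Halkin \cite{Ha} and pursued in \cite{Bl}, the $h_j$ are differentiable at the solution only, and the rule is written with their differentials. In the second one, due to Clarke \cite{Cl} and Mordukhovich \cite{Mo}, the $h_j$ are Lipschitzian, and the rule is written with subdifferentials. The limiting subdifferential used by Mordukhovich is nonconvex and can be much smaller than Clarke's. However, at a point where a Lipschitzian function is differentiable, it need not reduce to the differential. Our aim is to decide whether a single rule can be as precise as both Halkin's and Mordukhovich's.
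\vskip1mm
With convex subdifferentials the two directions can be united. Ioffe \cite{Io} proved a multiplier rule for Lipschitzian data with the Michel-Penot subdifferential, which is contained in Clarke's and reduces to the differential when the latter exists. Ye \cite{Y1,Y2} studied problems under mixed assumptions of differentiability and of Lipschitz continuity; the rules of \cite{Y2} also use the Michel-Penot subdifferential. For the nonconvex theory, Treiman \cite{T1} used the linear generalized gradient, which is contained in the limiting subdifferential and reduces to the differential when the latter exists. He proved a multiplier rule for inequality constraints and set constraints, and he asked whether it still holds with equality constraints. In \cite{T2} he gave partial answers, which either use the limiting subdifferential as well or assume a pseudo-Lipschitz behavior of the feasible set. To our knowledge the question has remained open for problems of the form $({\mathcal E})$.
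\vskip1mm
The closest negative result is due to Bressan \cite{Br}. Answering a question of Sussmann, he found two closed sets which meet at one point only, although a Boltyanskii cone to the first one and the Clarke tangent cone to the second one are strongly transversal. See \cite{MPR} for recent work on the compatibility of these cones. This example concerns set constraints. It does not settle the question for $({\mathcal E})$: when a set is described by an equation, for instance with its distance function, zero may be a subgradient of this equation, and then the multiplier rule holds trivially.
\vskip1mm
We show that the answer to Treiman's question is negative, and that no other choice of a subdifferential inside the limiting one can do better. We construct three Lipschitzian equations, each of which is solvable with respect to its own block of variables, and whose coupling is as weak as we wish. Yet an everywhere differentiable perturbation, flat at one solution, destroys all the other solutions.
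\vskip1mm
Each of the three functions vanishes outside a hierarchy of tubes. The tubes are connected to one another well enough to keep the subgradients under control. On the other hand, each generation of tubes can be pushed onto a union of lines by a small displacement. Since two real functions generically have no common zero on a line, the common zeros can be removed one scale after another.
\vskip1mm
Section 2 fixes the notation and recalls the two known rules. The results are stated in Section 3. Section 4 contains the construction, and in Section 5 we deduce from it the failure of the multiplier rules.

\section{Notation and recall}
On every space $\R^n$ we use the norm $|x| := \sum_i |x^i|$. Distances and Lipschitz constants refer to it, and $|\cdot|_*$ is the dual norm. The Euclidean norm is $|\cdot|_2$. We write $a_+ := \max \{a,0\}$, and $\sigma$ always denotes a sign, $+$ or $-$. The closed $r$-neighborhood of a set consists of the points at distance at most $r$ from it.
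\vskip1mm
Let $h : \R^n \rightarrow \R$ be Lipschitzian. A linear form $\xi$ is a \emph{Fr\'echet subgradient} of $h$ at $x$ when $h(x+d) \geq h(x) + \xi.d - o(|d|)$. It is a \emph{proximal subgradient} when the error term can be taken $O(|d|^2)$. The \emph{limiting subdifferential} $\partial h(x)$ is the set of the limits of Fr\'echet subgradients of $h$ at points which tend to $x$. The \emph{symmetric subdifferential} is
\[
\partial^0 h(x) := \partial h(x) \cup (- \partial(-h)(x)).
\]
These sets are compact, and $\partial (\mu h)(x) \subset \partial^0 (\mu h)(x) = \mu\, \partial^0 h(x)$ for all $\mu \in \R$. We refer to \cite{Mo, RW} for these notions.
\vskip1mm
Treiman's \emph{linear generalized gradient} $\lin h(x)$ is the closure of the set of the limits $\lim \xi_k$, where $\xi_k$ is a proximal subgradient of $h$ at $x_k$, where $x_k \rightarrow x$, and where one of the two following conditions holds. Either $x_k = x$ for all $k$, or $t_k := |x_k - x|_2 > 0$ for all $k$ and there exist $\delta, \kappa > 0$, independent of $k$, such that
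\begin{equation}\label{eq21}
h(x_k + d) \geq h(x_k) + \xi_k.d - \kappa |d|_2^2/t_k \quad \text{when } |d|_2 \leq \delta t_k.
\end{equation}
\vskip1mm
For the problem $({\mathcal E})$, the rules of Halkin \cite{Ha} and of Mordukhovich (\cite{Mo}, Chapter 5) give the following statement.
\begin{theorem}\label{th21}
Let $\hat{x}$ be a solution of $({\mathcal E})$. There exists a nonzero vector $(\lambda^0, \mu^1, \dots, \mu^q) \in \R_+ \times \R^q$ such that
\begin{equation}\label{eq22}
\lambda^0 D\phi(\hat{x}) + \sum_{1 \leq j \leq q} \mu^j \xi^j = 0
\end{equation}
in each of the two following cases.
\begin{enumerate}
\item[(i)] All the $h_j$ are Fr\'echet-differentiable at $\hat{x}$, and $\xi^j := Dh_j(\hat{x})$.
\item[(ii)] All the $h_j$ are Lipschitzian, and $\xi^j$ is a suitable element of $\partial^0 h_j(\hat{x})$.
\end{enumerate}
\end{theorem}
Sharper forms of (ii) use $\partial(\mu^j h_j)$ or $\partial (\sum_j \mu^j h_j)$. We keep the weakest form, since it gives the strongest counterexamples.
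\vskip1mm
We need a variant of the notion of Urysohn width.
\begin{definition}\label{def22}
A closed set $E \subset \R^n$ is \emph{$R$-thin} when there exists a continuous mapping $\pi : E \rightarrow \R^n$ such that $|\pi(x) - x| \leq R$ on $E$ and such that $\pi(E)$ is contained in a countable union of lines.
\end{definition}
Applying Tietze's theorem to $\pi - {\rm id}$, and then retracting onto the ball of radius $R$, we can extend $\pi$ to $\R^n$ with the same bound. A union of two disjoint $R$-thin sets is $R$-thin.
\vskip1mm
For $\ell > 0$, the \emph{grid} $G_n(\ell)$ is the set of the points of $\R^n$ which have at least $n-1$ coordinates in $\ell \Z$. It is a graph whose set of vertices is $\ell \Z^n$, and two vertices $p$, $p'$ are joined in it by an arc of length $|p - p'|$.

\section{The main results}
In the first theorem we write the points of $\R^{19} = \R \times (\R^6)^3$ as $x = (x_0,x_1,x_2,x_3)$, and we split the linear forms in the same way.
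\begin{theorem}\label{th31}
Let $\varepsilon \in (0,1)$. There exist $\alpha > 0$ and Lipschitzian functions $f_i, \rho_i : \R^{19} \rightarrow \R$, $i \in \{1,2,3\}$, which vanish at $0$ and satisfy the following conditions.
\begin{enumerate}
\item[(a)] $f_i$ does not depend on $x_0$, and every $\xi \in \partial^0 f_i(0)$ satisfies
\[
|\xi_i|_* \geq \alpha \quad \text{and} \quad |\xi_j|_* \leq \varepsilon |\xi_i|_* \;\; \text{for } j \neq i.
\]
\item[(b)] On $\R^{19} \setminus \{0\}$, $\rho_i$ is of class $C^{\infty}$ and $|\rho_i(x)| \leq \exp(-1/|x|)$. In particular $\rho_i$ is Fr\'echet-differentiable everywhere, and $D\rho_i(0) = 0$.
\item[(c)] The only solution of the system $f_i(x) + \rho_i(x) = 0$, $i \in \{1,2,3\}$, is $x = 0$.
\end{enumerate}
\end{theorem}
\vskip2mm
The second theorem says that the two cases of Theorem \ref{th21} cannot be mixed.
\begin{theorem}\label{th32}
There exists a problem $({\mathcal E})$, with $n = 22$ and $q = 6$, which has a solution $\hat{x}$ and the following properties.
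\begin{enumerate}
\item[(a)] $\phi$ is linear, all the $h_j$ are Lipschitzian, and $h_4$, $h_5$, $h_6$ are Fr\'echet-differentiable everywhere.
\item[(b)] If \eqref{eq22} holds with $\xi^j \in \partial^0 h_j(\hat{x})$ for $j \leq 3$ and $\xi^j = Dh_j(\hat{x})$ for $j \geq 4$, then $(\lambda^0, \mu^1, \dots, \mu^6) = 0$.
\end{enumerate}
Moreover, let $\partial_*$ assign a set of linear forms to each Lipschitzian function $h$ and each point $x$, in such a way that
\begin{enumerate}
\item[(i)] $\partial_* h(x) \subset \partial^0 h(x)$,
\item[(ii)] $\partial_* h(x) \subset \{ Dh(x) \}$ when $h$ is Fr\'echet-differentiable everywhere.
\end{enumerate}
Then, for this problem,
\begin{enumerate}
\item[(c)] no nonzero $(\lambda^0, \mu^1, \dots, \mu^6)$ satisfies $\lambda^0 D\phi(\hat{x}) \in \sum_j \partial_*(\mu^j h_j)(\hat{x})$.
\end{enumerate}
\end{theorem}
\vskip2mm
The third theorem answers Treiman's question.
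\begin{theorem}\label{th33}
There exists a problem $({\mathcal E})$, with $n = 19$, $q = 3$, a linear function $\phi$ and Lipschitzian functions $h_j$, which has a solution $\hat{x}$ where each of the following conditions forces $(\lambda^0, \mu^1, \mu^2, \mu^3) = 0$.
\begin{enumerate}
\item[(a)] \eqref{eq22} holds with $\xi^j \in \lin h_j(\hat{x}) \cup (-\lin(-h_j)(\hat{x}))$.
\item[(b)] $\lambda^0 D\phi(\hat{x}) \in \sum_j \lin(\mu^j h_j)(\hat{x})$.
\item[(c)] $\lambda^0 D\phi(\hat{x}) \in \lin(\sum_j \mu^j h_j)(\hat{x})$.
\end{enumerate}
\end{theorem}
\begin{remark}
In Theorem \ref{th32}, the case $\lambda^0 = 0$ of (b) says that the usual qualification condition, the absence of abnormal multipliers, is fulfilled. Hence the Karush-Kuhn-Tucker form of the mixed rule fails together with John's form. The only defect of $h_4$, $h_5$, $h_6$ is that their differentials are not continuous at the points where the variable $x \in \R^{19}$ of Theorem \ref{th31} vanishes. If these differentials were continuous at $\hat{x}$, case (ii) of Theorem \ref{th21} would provide multipliers.
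\end{remark}
\vskip1mm
In comparison with Bressan's example, our problems have no set constraint. All their data are real-valued Lipschitzian functions, and each constraint may use its own subgradient, chosen independently of the others. In comparison with the rules of \cite{Io} and \cite{Y2}, Theorem \ref{th32} shows that the Michel-Penot subdifferential cannot be replaced there by any of its subsets which lie inside $\partial^0$. No calculus rule is assumed on $\partial_*$. We have not tried to minimize the dimensions.

\section{Proof of Theorem \ref{th31}}
The proof has eight steps. In the first five we construct one function $f$ on $\R^{18}$, which depends on a ratio of scales $\theta$. It is essential that the constants $C$, $K$, $c$ and $L$ below do not depend on $\theta$. In the last three steps we interlace three copies of $f$ and we construct the perturbation.
\vskip1mm
We use the two grids
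\[
\Gamma^+ := G_3(1000), \qquad \Gamma^- := \Gamma^+ + (500,500,500).
\]
Two sets of two indices in $\{1,2,3\}$ always meet, and so the distance between $\Gamma^+$ and $\Gamma^-$ is at least $500$.

\subsection{First step: a Lipschitzian multifunction with a thin range.}
Here we write $x = (v,y) \in \R^3 \times \R^{15}$, and we also denote the two parts of a point $\omega \in \R^{18}$ by $\omega_v$ and $\omega_y$.
\begin{lemma}\label{lem41}
There exist an integer $C \geq 1$ and mappings $\Sigma^+$, $\Sigma^-$, from $\R^{18}$ into the nonempty compact subsets of $\R^{18}$, with the following properties.
\begin{enumerate}
\item[(a)] $\Sigma^{\sigma}(v,y) \subset \Gamma^{\sigma} \times \{ y \}$, and $|x' - x| \leq C$ for all $x' \in \Sigma^{\sigma}(x)$.
\item[(b)] $\Sigma^{\sigma}$ is $C$-Lipschitzian for the Hausdorff distance.
\item[(c)] The closed $18$-neighborhood of $\bigcup_x \Sigma^{\sigma}(x)$ is $C$-thin.
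\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to construct $\Sigma^+$, and to translate its values by $((500,500,500),0)$ to obtain $\Sigma^-$.

We equip $\Lambda := G_{18}(1)$ with its path metric. We denote its closed balls by $B(p,R)$, with $B(p,R) = \emptyset$ when $R < 0$, and we set
\[
A(x) := \bigcup_{p \in \Z^{18}} B(p, R_p(x)), \qquad R_p(x) := 55 - 2|p - x|.
\]
Every $\omega \in A(x)$ satisfies $|\omega - x| \leq 55$. Let $p_0 \in \Z^{18}$ be such that $|p_0 - x| \leq 9$. When $|p - x| \geq 27$ we have
\[
R_p(x) + |p - p_0| \leq 64 - |p-x| \leq 37 \leq R_{p_0}(x).
\]
Hence $A(x)$ is the union of those balls for which $|p - x| < 27$, and their radii exceed $1$. If $|x' - x| \leq 1/2$, these balls remain nonempty at $x'$ and their radii change by at most $2|x' - x|$. It follows that $A$ has nonempty compact values and is $2$-Lipschitzian for the Hausdorff distance of $\Lambda$.

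Let $\Lambda'$ be the quotient of $\Lambda$ by the translations of $\{0\} \times 200\, \Z^{15}$, with its path metric. The group $\Z^3$ acts freely on $\Lambda'$, and $\Lambda'/\Z^3$ is a finite graph. By general position, the mapping from this graph into the torus $\R^3/\Z^3$ induced by $\omega \mapsto \omega_v$ is homotopic to a piecewise linear embedding. Lifting it, we obtain a piecewise linear embedding $J : \Lambda' \rightarrow \R^3$ such that $J(\omega + p) = J(\omega) + p$ for $p \in \Z^3$. A finite graph in the torus is a retract of one of its neighborhoods. By lifting and uniform continuity, there exist $\delta > 0$ and a continuous mapping $\varrho$, from the closed $\delta$-neighborhood of $J(\Lambda')$ into $\Lambda'$, such that
\begin{equation}\label{eq41}
|v - J(\omega)| \leq \delta \; \Longrightarrow \; {\rm dist}_{\Lambda'}(\varrho(v), \omega) \leq 1.
\end{equation}

We fix $m \in 1000\, \N$ with $m \delta \geq 10^4$, and we subdivide $\Lambda'$ periodically so that $mJ$ maps each edge onto a segment of length at most $1$. In a periodic way, we send each vertex $\omega$ to a vertex of $\Gamma^+$ nearest to $mJ(\omega)$, and each edge, at constant speed, to a shortest arc of $\Gamma^+$. This gives a Lipschitzian mapping $\iota : \Lambda' \rightarrow \Gamma^+$ such that $|\iota - mJ| \leq 5000$ and $\iota(\omega + p) = \iota(\omega) + mp$ for $p \in \Z^3$. We also regard $\iota$ and $J$ as mappings on $\Lambda$. By periodicity, $\iota(\omega) - m \omega_v$ is bounded. We define
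\[
\Sigma^+(v,y) := \iota(A(v/m, y)) \times \{ y \}.
\]
Then (a) and (b) hold when $C$ is large.

Let $(\tilde{v}, \tilde{y})$ belong to the neighborhood considered in (c). It is within distance $19$ of a point $(\iota(\omega), y)$ with $\omega \in A(v/m,y)$. Thus $|\tilde{v}/m - J(\omega)| \leq \delta$, and by \eqref{eq41} the class $\varrho(\tilde{v}/m)$ has a representative $\tilde{\omega} \in \Lambda$ with $|\tilde{\omega} - \omega| \leq 1$. We have $|\tilde{\omega}_y - \tilde{y}| \leq 1 + 55 + 19 < 100$. At most one representative satisfies this last inequality, so $\tilde{\omega}$ is a well defined continuous function of $(\tilde{v}, \tilde{y})$. The mapping $\pi(\tilde{v}, \tilde{y}) := (m \tilde{\omega}_v, \tilde{\omega}_y)$ takes its values in a countable union of lines, and it moves points by a bounded distance. This proves (c) when $C$ is large.
\end{proof}

\subsection{Second step: the generations of tubes.}
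We set $K := C + 800$ and $c := 1/(700K)$. We fix $\theta \in (0, 1/(2K)]$ and we put $r_k := \theta^k$ for $k \geq 0$.
\vskip1mm
From now on we write $x = (u,w) \in \R^6 \times \R^{12}$. A \emph{path} is a $1$-Lipschitzian mapping $\gamma : [0,T] \rightarrow \R^{18}$ along which $w$ is constant, and $T \geq 0$ is its \emph{duration}.
\vskip1mm
Each generation $k$ has its own splitting $x = (v,y)$. The variable $v \in \R^3$ is the first half of $u$ when $k$ is even, and the second half of $u$ when $k$ is odd. The variable $y$ collects the remaining coordinates. In this splitting we set
\[
\Vert x \Vert_k := |v| + |y|/6, \qquad \Sigma_k^{\sigma}(x) := r_k \Sigma^{\sigma}(x/r_k).
\]
Thus $\Vert x \Vert_k \leq |x| \leq 6 \Vert x \Vert_k$. The multifunction $\Sigma_k^{\sigma}$ is $C$-Lipschitzian. It moves points by at most $Cr_k$, and it does not change $w$.
\vskip1mm
We define by induction nonempty closed sets $Q_k^{\sigma} \subset \R^{18}$ and continuous functions $P_k^{\sigma} : Q_k^{\sigma} \rightarrow [r_k, 2r_k]$, starting with $Q_0^{\sigma} := \R^{18}$ and $P_0^{\sigma} := 1$. Once they are known, we set
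\begin{equation}\label{eq42}
a_k^{\sigma}(x) := \max \{ P_k^{\sigma}(z) - \Vert x - z' \Vert_k \; : \; z \in Q_k^{\sigma}, \; z' \in \Sigma_k^{\sigma}(z) \}.
\end{equation}
The maximum is attained, and $a_k^{\sigma}$ is $1$-Lipschitzian for $\Vert \cdot \Vert_k$, hence also for $|\cdot|$. We have
\begin{equation}\label{eq43}
a_k^{\sigma}(x) \leq 2r_k - {\rm dist}(v, r_k \Gamma^{\sigma}), \qquad a_k^{\sigma} \geq r_k \; \text{ on } \Sigma_k^{\sigma}(z) \text{ when } z \in Q_k^{\sigma}.
\end{equation}
The set $\{ a_k^{\sigma} \geq 0 \}$ is the \emph{tube} of generation $k$ and sign $\sigma$. With $b_{-1} := - \infty$, we set
\[
b_k := \max_{l \leq k} \max \{ a_l^+, a_l^- \}, \qquad o_k^{\sigma} := \max \{ b_{k-1}, a_k^{-\sigma} \}.
\]
The next generation is placed at the points which can be joined to the tube $\{ a_k^{\sigma} \geq 0 \}$ without coming near the other tubes already built. More precisely, let
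\begin{equation}\label{eq44}
V_{k+1}^{\sigma}(x) := \max_{\gamma} \, \min \Big\{ a_k^{\sigma}(\gamma(T)) - cT, \; \min_{0 \leq s \leq T} \big( - o_k^{\sigma}(\gamma(s)) - cs \big) \Big\},
\end{equation}
where $\gamma$ runs over the paths of any duration $T$ which start at $x$. Since $a_k^{\sigma}$ is bounded above, only bounded durations matter, and the maximum is attained by Ascoli's theorem. By translating paths we see that $V_{k+1}^{\sigma}$ is $1$-Lipschitzian. Moreover $V_{k+1}^{\sigma} \leq 2r_k$ and $V_{k+1}^{\sigma} \leq - o_k^{\sigma}$. If $\gamma$ is optimal for $x$, then
\begin{equation}\label{eq45}
T \geq V_{k+1}^{\sigma}(x) - a_k^{\sigma}(x), \qquad V_{k+1}^{\sigma}(\gamma(s)) \geq V_{k+1}^{\sigma}(x) + cs \;\; \text{ for } s \in [0,T].
\end{equation}
The first inequality holds because $a_k^{\sigma}(\gamma(T)) \leq a_k^{\sigma}(x) + T$. The second one is obtained by using the end of $\gamma$ as a path from $\gamma(s)$. Finally we define
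\[
Q_{k+1}^{\sigma} := \{ V_{k+1}^{\sigma} \geq K r_{k+1} \}, \qquad P_{k+1}^{\sigma} := r_{k+1} + \tfrac{\theta}{2} V_{k+1}^{\sigma}.
\]
On $Q_{k+1}^{\sigma}$, the function $P_{k+1}^{\sigma}$ takes its values in $[r_{k+1}, 2r_{k+1}]$. It remains to see that $Q_{k+1}^{\sigma}$ is nonempty. This is done in the fourth step, by using only the generations $0, \dots, k$.

\subsection{Third step: to separate the tubes and to escape from them.}
\begin{lemma}\label{lem42}
If $a_k^{\sigma}(x) \geq - 100 r_k$, then $a_k^{-\sigma}(x) < -100 r_k$. If in addition $k \geq 1$, then $o_{k-1}^{\sigma}(x) < -100 r_k$.
\end{lemma}
In other words, among the functions $a_l^{\pm}$ with $l \leq k$, only $a_k^{\sigma}$ and $a_{k-1}^{\sigma}$ can then be greater than or equal to $-100 r_k$ at $x$.
\begin{proof}
Let $(z,z')$ be optimal in \eqref{eq42}, so that $\Vert x - z' \Vert_k \leq 102 r_k$. Then $v$ is at distance at least $398 r_k$ from $r_k \Gamma^{-\sigma}$, and \eqref{eq43} gives the first assertion. For $k \geq 1$ we have $o_{k-1}^{\sigma}(z) \leq - V_k^{\sigma}(z) \leq - K r_k$ and $|x - z| \leq (612 + C) r_k$. Therefore $o_{k-1}^{\sigma}(x) \leq -188 r_k$.
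\end{proof}

\begin{lemma}\label{lem43}
Let $x \in \R^{18}$ and $k \geq 0$.
\begin{enumerate}
\item[(a)] If $b_k(x) \geq -100 r_k$, there exists $e \in \{-1,1\}^6 \times \{0\}$ such that $b_k(x + se) \leq b_k(x) - s/2$ for all small $s > 0$.
\item[(b)] For every $\beta \geq -100 r_k$ there exists a path $\gamma$ from $x$, of duration $T \leq 12 (b_k(x) - \beta)_+$, such that $b_k(\gamma(s)) \leq b_k(x) - s/12$ on $[0,T]$ and $b_k(\gamma(T)) \leq \beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first consider a single function $a_l^{\sigma}$ with $a_l^{\sigma}(x) \geq -100 r_l$, in the splitting of generation $l$. For each coordinate of $v$ we choose a nearest element of $1000 r_l \Z$ if $\sigma = +$, or of $r_l (500 + 1000 \Z)$ if $\sigma = -$. Let $e' \in \{-1,1\}^3$ point away from these three elements, and let $0 \leq s \leq r_l$.

If $v' \in r_l \Gamma^{\sigma}$ and $|v - v'| \leq 200 r_l$, then two coordinates of $v'$ are among the chosen elements. Hence $|v + se' - v'| \geq |v - v'| + 2s - s$. The terms of \eqref{eq42} for which $|v - v'| > 200 r_l$ are at most $2r_l - 200 r_l + 3s \leq a_l^{\sigma}(x) - s$ at the point $(v + se', y)$. So we have
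\begin{equation}\label{eq46}
a_l^{\sigma}(v + se', y) \leq a_l^{\sigma}(v,y) - s.
\end{equation}

We now prove (a). By Lemma \ref{lem42}, the maximum which defines $b_k(x)$ is attained by at most two functions, and if there are two, they belong to consecutive generations. Their variables $v$ are then the two different halves of $u$. In each half we take the corresponding vector $e'$, or an arbitrary element of $\{-1,1\}^3$ if there is none. Each maximal function loses $s$ by \eqref{eq46}, and it gains at most $3s/6$ from the motion of the other half. This proves (a).

For (b) we can assume that $b_k(x) > \beta$. Among the paths from $x$ which satisfy $T \leq 12(b_k(x) - \beta)$ and $b_k(\gamma(s)) \leq b_k(x) - s/12$, Ascoli's theorem provides one of maximal duration. If we had $b_k(\gamma(T)) > \beta$, the bound on $T$ would be strict, and (a) would allow us to prolong $\gamma$ in the direction $e/6$.
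\end{proof}

\subsection{Fourth step: to fill the free space.}
\begin{lemma}\label{lem44}
If $b_{k-1}(x) \leq - K r_k$, then $x \in Q_k^+ \cap Q_k^-$.
\end{lemma}
By Lemma \ref{lem43}, $b_k \leq -100 r_k \leq -K r_{k+1}$ at some points. Thus the case $k+1$ of this lemma shows that $Q_{k+1}^{\sigma} \neq \emptyset$, as required in the second step.
\begin{proof}
The case $k = 0$ is trivial. We assume the statement for $k$, we fix $\sigma$, and we write $r := r_k$. Let $b_k(x) \leq -K r_{k+1}$. We have to find a path from $x$ for which the minimum in \eqref{eq44} is at least $K r_{k+1}$.

Lemma \ref{lem43}(b) gives a first path $\gamma_1$, of duration at most $1200 r$, from $x$ to a point $x^1$ where $b_k \leq -100 r$. Since $o_k^{\sigma} \leq b_k$ and $c < 1/12$, it satisfies
\begin{equation}\label{eq47}
- o_k^{\sigma}(\gamma_1(s)) - cs \geq K r_{k+1}.
\end{equation}

Next we build an auxiliary path $\gamma_2$ from $x^1$. If $k \geq 1$, we apply Lemma \ref{lem43}(b) to $b_{k-1}$ with $\beta = -Kr \geq -100 r_{k-1}$, and we reach a point $z$ where $b_{k-1} \leq -Kr$. If $k = 0$, we take $z := x^1$. In both cases $z \in Q_k^{\sigma}$. We continue along a segment to a point $z' \in \Sigma_k^{\sigma}(z)$. The path $\gamma_2$ has duration at most $13Kr$, and $b_{k-1} \leq -100 r$ along it. By \eqref{eq43} and Lemma \ref{lem42}, we have $a_k^{\sigma}(z') \geq r$, and $a_k^{-\sigma} \leq -100 r$ at both ends of $\gamma_2$.

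The path $\gamma_2$ may cross the tube of generation $k$ and sign $-\sigma$, so we modify it. Let $H := G_3(8)$ if $\sigma = +$, and $H := G_3(8) + (500,500,500)$ if $\sigma = -$. Since $1000 \equiv 0$ and $500 \equiv 4$ modulo $8$, the distance between $H$ and $\Gamma^{-\sigma}$ is at least $4$. By \eqref{eq43}, in the splitting of generation $k$,
\begin{equation}\label{eq48}
v \in rH \; \Longrightarrow \; a_k^{-\sigma}(v,y) \leq -2r.
\end{equation}
We cut $\gamma_2$ into $m \leq 13K$ pieces of duration at most $r$, with end points $p_0 = x^1, p_1, \dots, p_m = z'$. Let $p_i'$ be obtained from $p_i$ by replacing $v$ with a nearest vertex of $rH$. Then $|p_i' - p_i| \leq 12 r$. So we can join $p_i'$ to $p_{i+1}'$ by a path of duration at most $25r$ along which $v \in rH$. Adding the segments from $p_0$ to $p_0'$ and from $p_m'$ to $p_m$, we obtain a path $\gamma_3$ from $x^1$ to $z'$.

This path stays within distance $37r$ of $\gamma_2$, and so $b_{k-1} \leq -63 r$ along it. We have $a_k^{-\sigma} \leq -88r$ on the two added segments, and \eqref{eq48} applies on the rest. Hence $o_k^{\sigma} \leq -2r$ along $\gamma_3$.

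Let $\gamma$ be $\gamma_1$ followed by $\gamma_3$. Its duration satisfies $T \leq (1224 + 325K) r \leq 327 K r$, and thus $cT \leq r/2$. The terms of \eqref{eq44} which come from $\gamma_3$ or from the end point $z'$ are at least $r/2 \geq K r_{k+1}$. Together with \eqref{eq47}, this gives $x \in Q_{k+1}^{\sigma}$.
\end{proof}

\subsection{Fifth step: the function $f$ and its subgradients.}
We define
\[
M^{\sigma} := \sup_{k \geq 0} \, (a_k^{\sigma})_+, \qquad f := M^+ - M^-.
\]
The functions $M^{\sigma}$ are $1$-Lipschitzian. Since $a_k^{\sigma} \leq 2r_k$, the supremum is attained. By Lemma \ref{lem42}, $M^+$ and $M^-$ are never positive at the same point. We set $\Omega := \{ b_0 < 0 \}$ and $L := 2C/c$.
\begin{lemma}\label{lem45}
The function $f$ has a zero in $\Omega$. For all $x \in \Omega$ and all $\xi = (\xi_u, \xi_w) \in \partial^0 f(x)$ we have
\begin{equation}\label{eq49}
|\xi_u|_* \geq \theta/L, \qquad |\xi_w|_* \leq L |\xi_u|_*.
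\end{equation}
\end{lemma}
\begin{proof}
Let $b_0(x) \leq -100$. By Lemma \ref{lem44} and \eqref{eq43}, $f$ takes both signs in the closed ball of center $x$ and radius $C\theta$. This ball lies in $\Omega$, and it contains a zero of $f$.

The set $\Omega$ is open, the conditions \eqref{eq49} are closed, and the two signs play the same role in the preceding lemmas. So it suffices to prove \eqref{eq49} for a Fr\'echet subgradient $\xi$ of $f$ at a point $x \in \Omega$. Note that $L \geq 1201$.
\vskip1mm
\emph{Case $f(x) > 0$.} For $k$ large, $f = b_k$ near $x$. Hence $|\xi|_* \leq 1$, and Lemma \ref{lem43}(a) gives $|\xi_u|_* \geq 1/12$. These two inequalities imply \eqref{eq49}.
\vskip1mm
\emph{Case $f(x) = 0$.} Here $b_k(x) \leq 0$ for all $k$. By Lemma \ref{lem43}(b), a path of duration at most $1200 r_k$ leads from $x$ to a point $z$ where $b_k \leq -100 r_k$. By Lemma \ref{lem44}, $z \in Q_{k+1}^-$. A point of $\Sigma_{k+1}^-(z)$ has the same $w$ as $x$, it is within distance $1201 r_k$ of $x$, and $f \leq - \theta r_k$ there. Letting $k \rightarrow \infty$ we obtain $|\xi_u|_* \geq \theta/1201$.

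Now let $\zeta \in \R^{12}$. We have $b_k(x + (0,\zeta)) \leq |\zeta|$. So a path of duration at most $12|\zeta|$ leads from $x + (0, \zeta)$ to a point where $b_k \leq 0$, and there $f \leq 2r_{k+1}$. Passing to the limit along a subsequence, we find $\Delta_u \in \R^6$ with $|\Delta_u| \leq 12 |\zeta|$ and $f(x + (\Delta_u, \zeta)) \leq 0$. Therefore $\xi_w.\zeta \leq 12 |\xi_u|_* |\zeta| + o(|\zeta|)$, and so $|\xi_w|_* \leq 12 |\xi_u|_*$.
\vskip1mm
\emph{Case $f(x) < 0$.} We choose $k$ such that $a_k^-(x) = M^-(x)$. Since $x \in \Omega$, we have $k \geq 1$. Let $(z,z')$ be optimal in \eqref{eq42}. Then $|x - z| \leq (12 + C) r_k$, and $a_{k-1}^-(x) \leq a_k^-(x) \leq 2r_k$. Hence
\[
V_k^-(z) - a_{k-1}^-(z) \geq K r_k - (14 + C) r_k > r_k.
\]
By \eqref{eq45}, the optimal paths for $V_k^-$ which start near $z$ have duration greater than $r_k$.

Let $\zeta \in \R^{12}$ and $s \geq 0$ be small. Starting from $z + (0,\zeta)$, we follow an optimal path during the time $s + |\zeta|/c$. By \eqref{eq45} we reach a point $\tilde{z}$ such that
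\[
V_k^-(\tilde{z}) \geq V_k^-(z) + cs, \qquad |\tilde{z} - z| \leq s + 2|\zeta|/c.
\]
In particular $\tilde{z} \in Q_k^-$ and $P_k^-(\tilde{z}) \geq P_k^-(z) + \theta c s/2$. We choose $\tilde{z}' \in \Sigma_k^-(\tilde{z})$ such that $\Delta := \tilde{z}' - z'$ satisfies $|\Delta| \leq C |\tilde{z} - z| \leq Cs + L|\zeta|$. The $w$-component of $\Delta$ is $\zeta$. Using the pair $(\tilde{z}, \tilde{z}')$ in \eqref{eq42}, we get $a_k^-(x + \Delta) \geq a_k^-(x) + \theta c s/2$. Thus $f(x + \Delta) \leq f(x) - \theta c s/2$, and the definition of $\xi$ gives
\[
\xi_w.\zeta + \theta c s/2 \leq |\xi_u|_* (Cs + L |\zeta|) + o(s + |\zeta|).
\]
Taking first $\zeta = 0$ and then $s = 0$, we obtain \eqref{eq49}.
\end{proof}
We translate the whole construction so that $0 \in \Omega$ and $f(0) = 0$.

\subsection{Sixth step: the three functions, and the proof of (a).}
We set $\eta := \varepsilon/L$ and $R := C/\eta$. Only now do we choose the ratio of scales: we take
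\[
0 < \vartheta \leq \min \{ 1/(4R), 1/(2K) \}, \qquad \theta := \vartheta^3, \qquad s_j := \vartheta^j.
\]
For $x = (x_1,x_2,x_3) \in (\R^6)^3$ and $\{ i, i', i'' \} = \{1,2,3\}$ with $i' < i''$, let $B_i x := (x_i, \eta x_{i'}, \eta x_{i''})$. We define
\[
f_i(x) := \vartheta^i f(\vartheta^{-i} B_i x),
\]
and we also regard $f_i$ as a function on $\R^{19}$ which does not depend on $x_0$. Since $B_i$ is invertible, the elements of $\partial^0 f_i(0)$ are the forms $\xi \circ B_i$ with $\xi \in \partial^0 f(0)$. Lemma \ref{lem45} gives the conclusion (a) with $\alpha := \theta/L$.
\vskip1mm
Every integer $j \geq 1$ can be written in a unique way as $j = 3k + i$ with $k \geq 0$ and $i \in \{1,2,3\}$. We denote this $i$ by $i(j)$, and we set
\[
E_j^{\sigma} := \{ x \in \R^{18} : a_k^{\sigma}(\vartheta^{-i} B_i x) \geq 0 \}.
\]
These closed sets have the following three properties.
\begin{enumerate}
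\item[(E1)] If $\sigma f_i(x) > 0$, then $x \in E_j^{\sigma}$ for some $j$ such that $i(j) = i$ and $|f_i(x)| \leq 2 s_j$.
\item[(E2)] If $l \leq j$ and $i(l) = i(j)$, then ${\rm dist}(E_j^{\sigma}, E_l^{-\sigma}) \geq 100 s_j$.
\item[(E3)] The closed $s_j$-neighborhood $N_j$ of $E_j^+ \cup E_j^-$ is $Rs_j$-thin.
\end{enumerate}
Indeed, $\vartheta^i r_k = s_j$, the operator norm of $B_i$ is at most $1$, and that of $B_i^{-1}$ is at most $1/\eta$. Property (E1) follows from the definition of $f$, and (E2) follows from Lemma \ref{lem42}. For (E3), consider a point within distance $r_k$ of the tube $\{ a_k^{\sigma} \geq 0 \}$. It satisfies $a_k^{\sigma} \geq -r_k$, so by \eqref{eq42} it is within distance $18 r_k$ of the range of $\Sigma_k^{\sigma}$. We conclude by Lemma \ref{lem41}(c), since the two neighborhoods which correspond to the two signs are disjoint.

\subsection{Seventh step: a mapping without zeros which has the right signs.}
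\begin{lemma}\label{lem46}
There exists a continuous mapping $F : \R^{18} \times \R_+ \rightarrow \R^3 \setminus \{0\}$ such that $\sigma F_{i(j)}(x,\tau) > 0$ whenever $x \in E_j^{\sigma}$ and $\tau \geq j$.
\end{lemma}
\begin{proof}
We say that a continuous mapping $\Phi : \R^{18} \rightarrow \R^3$ is \emph{$(j,r)$-adapted} when it has no zero and when $\sigma \Phi_{i(l)} > 0$ on the closed $r$-neighborhood of $E_l^{\sigma}$, for all $1 \leq l \leq j$ and both signs. A nonzero constant is $(0, s_0/2)$-adapted, and we take it as $F(\cdot, 0)$.

Let $j \geq 1$, and let $\Phi$ be $(j-1, s_{j-1}/2)$-adapted. We shall deform $\Phi$, through $(j-1, s_j/2)$-adapted mappings, into a $(j, s_j/2)$-adapted mapping. Using this deformation on the interval $\tau \in [j-1, j]$, we obtain $F$ by induction.

We set $i := i(j)$, and we mark with a prime the pair formed by the two components of index different from $i$. By (E3) there exists a continuous mapping $\pi : \R^{18} \rightarrow \R^{18}$ which moves points by at most $R s_j \leq s_{j-1}/4$, and which sends $N_j$ into a countable union of lines $Y$. The deformation has three parts.
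\vskip1mm
First, being adapted consists of finitely many strict inequalities on closed sets. Hence there exists a smooth function $\delta > 0$ such that every continuous $\Psi$ with $|\Psi - \Phi| < 2 \delta$ is $(j-1, s_{j-1}/2)$-adapted. We take a smooth $\Psi$ with $|\Psi - \Phi| < \delta$. The smooth mapping $\Psi'/\delta$ sends $Y$ onto a Lebesgue-null subset of $\R^2$. We choose $p$ outside this set with $|p| < 1$, and we replace $\Psi'$ by $\Psi' - \delta p$. Now $\Psi'$ has no zero on $Y$, and we deform $\Phi$ linearly into $\Psi$.
\vskip1mm
Secondly, we use the mappings $\Psi \circ ((1-t)\, {\rm id} + t \pi)$ for $t \in [0,1]$. They are $(j-1, s_{j-1}/4)$-adapted, and $s_j/2 \leq s_{j-1}/4$. The last one, $\Theta := \Psi \circ \pi$, is such that $\Theta'$ has no zero on $N_j$.
\vskip1mm
Thirdly, let $\chi^{\sigma} : \R^{18} \rightarrow [0,1]$ be continuous, equal to $1$ on the closed $s_j/2$-neighborhood of $E_j^{\sigma}$, and equal to $0$ outside its closed $s_j$-neighborhood. We keep $\Theta'$, and we replace $\Theta_i$ by
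\[
(1 - t \chi^+ - t \chi^-) \Theta_i + t \chi^+ - t \chi^-, \qquad t \in [0,1].
\]
This changes $\Theta$ only on $N_j$, and so no zero appears. If $l \leq j$ and $i(l) = i$, then by (E2) the function $\chi^{-\sigma}$ vanishes on the closed $s_j/2$-neighborhood of $E_l^{\sigma}$. Hence all these mappings are $(j-1, s_j/2)$-adapted, and for $t = 1$ we obtain a $(j, s_j/2)$-adapted mapping.
\end{proof}

\subsection{Eighth step: the proof of (b) and (c).}
Let $U := \R^{19} \setminus \{0\}$. The function $\delta(x) := \frac{1}{4} \exp(-1/|x|)$, extended by $\delta(0) := 0$, is Lipschitzian. For $x \in U$ we define $\tau(x) > 0$ by $2 \vartheta^{\tau(x)} = \delta(x)$, and we set $\Phi(x) := F(x_1,x_2,x_3, \tau(x))$. If $|f_i(x)| \geq \delta(x)$, the index $j$ given by (E1) satisfies $j \leq \tau(x)$. Thus, on $U$,
\begin{equation}\label{eq410}
\Phi(x) \neq 0, \qquad f_i(x) \Phi_i(x) > 0 \;\; \text{ when } |f_i(x)| \geq \delta(x).
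\end{equation}
These are strict inequalities on relatively closed subsets of $U$, so we can replace $\Phi$ by a smooth mapping which still satisfies them.

Let $(\psi_m)$ be a smooth locally finite partition of unity on $U$ with compact supports. We multiply $\Phi$ by $\sum_m \epsilon_m \psi_m$, where the $\epsilon_m > 0$ are small enough. This preserves \eqref{eq410}, and it allows us to assume that $|\Phi| \leq \delta$ and that $D\Phi$ is bounded. With $\Phi(0) := 0$, the mapping $\Phi$ is then Lipschitzian on $\R^{19}$. We set
\[
\tilde{\rho}_i := \Phi_i - \max \{ - \delta, \min \{ f_i, \delta \} \}.
\]
This function is Lipschitzian, and $|\tilde{\rho}_i| \leq 2 \delta$. Where $|f_i| \leq \delta$ we have $f_i + \tilde{\rho}_i = \Phi_i$. Elsewhere $f_i + \tilde{\rho}_i$ is a sum of two nonzero numbers of the same sign, by \eqref{eq410}. Therefore the continuous function $\nu := \max_i |f_i + \tilde{\rho}_i|$ is positive on $U$.

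Finally we set $\rho_i(0) := 0$ and $\rho_i := \sum_m \psi_m \cdot (\tilde{\rho}_i * \kappa_m)$ on $U$. The mollifiers $\kappa_m$ are chosen so concentrated that, on $U$,
\[
|\rho_i - \tilde{\rho}_i| < \min \{ \delta, \nu \}, \qquad \sum_m |D \psi_m|_* \, |\tilde{\rho}_i * \kappa_m - \tilde{\rho}_i| \leq 1.
\]
Since $\sum_m D\psi_m = 0$, the second inequality shows that $D\rho_i$ is bounded on $U$. The first one gives $|\rho_i| \leq 3\delta$, and it shows that the three functions $f_i + \rho_i$ have no common zero in $U$. Hence $\rho_i$ is Lipschitzian, and (b) and (c) hold. This completes the proof of Theorem \ref{th31}.
\begin{remark}
Lemma \ref{lem41} is a metric relative, at a fixed scale, of the open mappings of the Menger curve onto spaces of higher dimension studied by Wilson \cite{Wi}. The seventh step follows the idea of the countable sum theorem of dimension theory. Another multiscale construction of a linearly open Lipschitzian mapping with a large fiber is due to Cs\"ornyei \cite{Cs}. None of these results is used above.
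\end{remark}

\section{Proofs of Theorems \ref{th32} and \ref{th33}}
We take the functions of Theorem \ref{th31} with $\varepsilon = 1/3$.

\subsection{The independence of the subgradients.}
Let $\lambda^0, \mu^1, \mu^2, \mu^3 \in \R$ and $\xi^i \in \partial^0 f_i(0)$, and let $dx_0$ denote the form $x \mapsto x_0$. We claim that
\begin{equation}\label{eq51}
\lambda^0 dx_0 + \sum_{1 \leq i \leq 3} \mu^i \xi^i = 0 \; \Longrightarrow \; \lambda^0 = \mu^1 = \mu^2 = \mu^3 = 0.
\end{equation}
The component along $x_0$ gives $\lambda^0 = 0$. Let $m$ be the largest of the three numbers $|\mu^i| \, |\xi^i_i|_*$, and let $i$ attain it. By Theorem \ref{th31}(a), the component along $x_i$ gives
\[
m \leq \sum_{j \neq i} |\mu^j| \, |\xi^j_i|_* \leq 2m/3.
\]
So $m = 0$. Since $|\xi^j_j|_* \geq \alpha$ for all $j$, the claim follows.

\subsection{The proof of Theorem \ref{th32}.}
For $(x,z) \in \R^{19} \times \R^3$ and $i \in \{1,2,3\}$ we set
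\[
\phi(x,z) := x_0, \qquad h_i(x,z) := f_i(x) + z_i, \qquad h_{3+i}(x,z) := \rho_i(x) - z_i.
\]
Conclusion (a) holds by Theorem \ref{th31}(b). By Theorem \ref{th31}(c), the origin is the only admissible point, and so it is a solution $\hat{x}$. We have $\partial^0 h_i(\hat{x}) = \partial^0 f_i(0) \times \{ dz_i \}$ and $Dh_{3+i}(\hat{x}) = (0, - dz_i)$. By \eqref{eq51}, the $x$-component of \eqref{eq22} gives $\lambda^0 = \mu^1 = \mu^2 = \mu^3 = 0$. The $z$-component then gives $\mu^{3+i} = \mu^i = 0$. This proves (b).

Under (i) and (ii), the set $\partial_*(\mu^j h_j)(\hat{x})$ is contained in $\mu^j \partial^0 h_j(\hat{x})$ for $j \leq 3$, and in $\{ \mu^j Dh_j(\hat{x}) \}$ for $j \geq 4$. Thus (c) follows from (b), applied with the multipliers $-\mu^j$.

\subsection{The proof of Theorem \ref{th33}.}
We first show that if $g$ and $\rho$ are Lipschitzian and $\rho(x) = o(|x|)$ at $0$, then
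\begin{equation}\label{eq52}
\lin (g + \rho)(0) \subset \partial g(0).
\end{equation}
Since $\partial g(0)$ is closed, it suffices to consider a limit $\xi = \lim \xi_k$ as in the definition of $\lin$. If $x_k = 0$ for all $k$, the $\xi_k$ are Fr\'echet subgradients of $g$ at $0$, and so $\xi \in \partial g(0)$.

Otherwise \eqref{eq21} holds for $g + \rho$. Let $\omega_k$ be the maximum of $|\rho|$ on the Euclidean ball of center $0$ and radius $(1 + \delta) t_k$. Then $\omega_k = o(t_k)$. Let $d_k$ minimize
\[
d \mapsto g(x_k + d) - \xi_k.d + (\kappa + 1) |d|_2^2/t_k
\]
on the ball $|d|_2 \leq \delta t_k$. The minimum is at most $g(x_k)$, and by \eqref{eq21} it is at least $g(x_k) - 2\omega_k + |d_k|_2^2/t_k$. Hence $d_k = o(t_k)$. For large $k$ the minimizer is interior, and $\xi_k - 2(\kappa + 1) \langle d_k, \cdot \rangle/t_k$ is a Fr\'echet subgradient of $g$ at $x_k + d_k$. Letting $k \rightarrow \infty$, we obtain \eqref{eq52}.
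\vskip1mm
We now take $\phi(x) := x_0$ and $h_j := f_j + \rho_j$. The only admissible point is $\hat{x} = 0$. By \eqref{eq52}, the forms $\xi^j$ of condition (a) belong to $\partial^0 f_j(0)$. By \eqref{eq52} and the sum rule for Lipschitzian functions (\cite{RW}, Corollary 10.9), the right-hand sides of conditions (b) and (c) are contained in
\[
\sum_j \partial(\mu^j f_j)(0) \subset \sum_j \mu^j \partial^0 f_j(0).
\]
In the three cases \eqref{eq51} shows that all the multipliers vanish. This completes the proof of Theorem \ref{th33}.
\begin{remark}
The same functions give an obstruction in optimal control. Maximize $x_0(1)$ subject to $\dot{x} = 0$, $\dot{z}_i = \rho_i(x)$, $z(0) = 0$ and $f_i(x(1)) + z_i(1) = 0$, with $x(0)$ free. The dynamics is Lipschitzian and everywhere differentiable, and the only admissible trajectory is zero. The classical adjoint equation makes the adjoint vector constant, and its $x$-component vanishes because $x(0)$ is free. A transversality condition written with the sets $\partial^0 f_i(0)$ then reduces to the equality in \eqref{eq51}. So, for such dynamics, a maximum principle cannot have both the classical adjoint equation and the nonconvex transversality condition.
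\end{remark}

\end{document}
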